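\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathbf{P}}
\newcommand{\cNP}{\mathbf{NP}}
\newcommand{\cBPP}{\mathbf{BPP}}
\newcommand{\cPH}{\mathbf{PH}}
\newcommand{\cFP}{\mathbf{FP}}
\newcommand{\cPSPACE}{\mathbf{PSPACE}}
\newcommand{\Race}{\mathcal{R}}
\newcommand{\Chal}{\mathcal{C}}

\begin{document}

\title{On the Exact Threshold for a Computational Arms Race\\ in Games with Public Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern, Pass, and Reichman showed that, if exponentially secure one-way functions exist, a sequence of zero-sum games whose players share all their information can lack a Nash equilibrium in polynomial-time strategies. We determine exactly when this happens. Throughout, utilities are bounded and polynomial-time computable, chance moves are efficiently samplable, and $\epsilon>0$ ranges over constants. For one-shot games with a common type, which is their setting, we prove that all 2-player zero-sum games have polynomial-time $\epsilon$-Nash equilibria if and only if $\cP^{\cNP}$ is easy on average. With more rounds, the threshold becomes a worst-case one: all games with a fixed number of players and of publicly observed rounds, zero-sum or not, have polynomial-time $\epsilon$-Nash equilibria if and only if $\cNP\subseteq\cBPP$. Each threshold is attained by one explicit zero-sum game, with utilities in $\{-1,0,1\}$, for every $\epsilon<1$. The second of these is a three-move game with perfect information and no chance moves. When machines are deterministic, it has a polynomial-time equilibrium if and only if $\cP=\cNP$.
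\end{abstract}

\section{Introduction}

When more computation buys a better outcome, each competitor has a reason to compute a little longer than its rival. Halpern, Pass, and Reichman \cite{HPR} showed that such an ``arms race'' can rule out equilibrium. They study sequences of games $G_1,G_2,\ldots$, each player being a single polynomial-time Turing machine (TM) that plays all of them. In their example, both players see the same list of images of a one-way function, of increasing difficulty, and the one who inverts more of them wins. If the function is exponentially secure, every polynomial-time machine is beaten by a slower one, so there is no polynomial-time Nash equilibrium (NE).

This leaves open what causes the race. Is it a feature of cryptography, or of computational hardness in general? The answer is not evident, because hardness can also \emph{create} equilibria. If the only puzzle on offer is too hard for everyone, then giving up is an equilibrium \cite[Section 3]{HPR}. A race needs tasks that defeat the incumbent machine and yield to a somewhat stronger one. Exponential security provides tasks of calibrated difficulty. An assumption such as $\cP\neq\cNP$ offers no calibration, and does not even say how to find hard instances.

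We give necessary and sufficient conditions for games with public information, where all players observe everything that has happened. We assume that chance moves can be sampled in polynomial time and that utilities are bounded and polynomial-time computable.

Our first result concerns the class to which the example of \cite{HPR} belongs: one-shot Bayesian games with a common type. Every 2-player zero-sum game in this class has a polynomial-time $\epsilon$-NE for every $\epsilon>0$ if and only if $\cP^{\cNP}$ is easy on average (Theorem~\ref{thm:one}). The same condition governs coarse correlated equilibria of general-sum games in the class. When it fails, there is a fixed symmetric game in which every efficient strategy loses to some other one with probability tending to $1$ along infinitely many $n$. Any one-way function makes the condition fail, and so does any problem in $\cNP$ that is hard on average.

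Our second result shows that a worst-case assumption suffices once a player can pose the puzzles. Alice writes down a circuit with a prescribed number of inputs, Bob tries to satisfy it, and then Alice tries. Alice wins if she succeeds where Bob failed. This game has a polynomial-time equilibrium if and only if $\cNP\subseteq\cBPP$. In that case \emph{every} public game with a fixed number of players and rounds has a polynomial-time $\epsilon$-NE for every $\epsilon>0$ (Theorem~\ref{thm:two}). For deterministic machines, the three-move game has an equilibrium if and only if $\cP=\cNP$. So the polynomial-time version of Zermelo's theorem, even for this one game, is equivalent to $\cP=\cNP$.

The idea behind both results is to let a supposed equilibrium do the calibration. We present the same puzzles in games of size $N,N^2,N^4,\ldots$. The equilibrium strategy at size $N^2$ is a legal deviation at size $N$, so it cannot do much better than the equilibrium strategy at size $N$. At a large enough size, exhaustive search is a legal deviation. Chaining these comparisons shows that the strategy at size $N$ already does about as well as exhaustive search. An $\epsilon$-NE allows a constant loss in each comparison, and the number of comparisons is unbounded, so most of the work goes into keeping the losses from accumulating.

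The deviations we construct are profitable for infinitely many $n$, which is what refuting an equilibrium requires. Under its stronger assumption, the construction of \cite{HPR} gives deviations that are profitable for all large $n$.

We use the equilibrium notion of \cite{DHR,HPR,HPS}. The conference version of \cite{HPR} also derives non-existence from one-way functions, and we know of no earlier condition for this model that is both necessary and sufficient. Models that charge for computation are studied in \cite{BKK,FS,HP}. Our three-move game resembles the factoring game of Fortnow and Santhanam \cite{FS}, and Rabin's game with no computable winning strategy \cite{Rabin}. Passing through scales until brute force applies is an idea from padding proofs of hierarchy theorems (e.g., \cite{KV}). Gutfreund, Shaltiel, and Ta-Shma \cite{GST} showed how to find instances on which a given SAT algorithm errs, and Bogdanov, Talwar, and Wan \cite{BTW} showed how to find them together with witnesses. The last part of our proof of Theorem~\ref{thm:two} is a version of their results, which we prove in the form we need. Their results show that Bob can always be beaten, which is compatible with an equilibrium in which Alice wins; we must rule that out too. The existence halves of our theorems combine known tools for succinct games \cite{FIKU,LMM}. Our main contribution is the converses.

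\section{Preliminaries}

We abbreviate ``probabilistic polynomial-time'' as PPT.

\begin{definition}
Fix integers $k$ and $r$. A $k$-player, $r$-round \emph{polynomial public game} is a sequence $\mathcal G=\{G_1,G_2,\ldots\}$ of games of the following form.
\begin{itemize}
\item Each round of $G_n$ begins with chance appending a string to the history. The string is produced by a PPT machine from $1^n$ and the history.
\item The players then simultaneously append their actions. These are bit strings whose lengths, possibly $0$, are polynomially bounded and computable in polynomial time from $1^n$, the player, and the round.
\item Every player sees the whole history.
\item Utilities lie in $[-1,1]$ and are computed, in binary and in polynomial time, from $1^n$ and the final history.
\end{itemize}
When $r=1$ we call $\mathcal G$ a \emph{common-type game}, and call the string chosen by chance the \emph{type}.
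\end{definition}

Common-type games are the polynomial Bayesian games of \cite{HPR} in which all players have the same type and the type is efficiently samplable. A strategy is a PPT machine that receives $1^n$ and the history, and may keep private state between moves. We write $V_i^n(\overline M)$ for the expected utility of player $i$ in $G_n$ under the profile $\overline M$.

\begin{definition}\label{def:ne}
A profile $\overline M$ of PPT machines is a \emph{polynomial $\epsilon$-NE} if, for every player $i$ and PPT machine $M'$, there is a negligible function $\nu$ such that, for all $n$,
\[
V_i^n(M',M_{-i})\le V_i^n(\overline M)+\epsilon+\nu(n).
\]
A \emph{polynomial $\epsilon$-coarse correlated equilibrium} ($\epsilon$-CCE) of a common-type game is a single PPT machine that maps $1^n$ and the type to an action profile, and satisfies the same inequality when one player's action is replaced by the output of a PPT machine that sees only $1^n$ and the type.
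\end{definition}

This order of quantifiers follows \cite{HPS}. In \cite{HPR}, one function $\nu$ must serve for all $M'$, which is a stronger requirement. Our results hold under either convention: we prove non-existence for Definition~\ref{def:ne}, and the equilibria we construct withstand even computationally unbounded deviations.

An ensemble $(D_\ell)$ of distributions is \emph{samplable} if some PPT machine, given $1^\ell$, outputs a sample of $D_\ell$.

\begin{definition}
$\cP^{\cNP}$ is \emph{easy on average} if, for every function $g\in\cFP^{\cNP}$, samplable ensemble $(D_\ell)$, and polynomial $q$, there is a PPT machine $H$ such that, for all large $\ell$,
\[
\Pr_{x\sim D_\ell,\,H}\,[H(1^\ell,x)=g(x)]\ge 1-1/q(\ell).
\]
\end{definition}

This is the usual heuristic notion of average-case tractability \cite{BT}. It fails if one-way functions exist, since finding the first preimage of a string is in $\cFP^{\cNP}$.

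A \emph{puzzle} is a Boolean circuit $C$ whose output is read as a nonnegative integer, and to \emph{solve} it is to find an input maximizing $C$. Computing any $g\in\cFP^{\cNP}$ reduces to solving a puzzle \cite{Krentel}. Given $x$, let the input of the puzzle be a string of claimed oracle answers together with witnesses for the positive ones. Its value is $0$ if some witness is wrong, and otherwise is one more than the answer string read in binary. Every maximizer contains the true answers, and so determines $g(x)$.

Finally, our two games have two parameters. Each $n\geq 1$ can be written uniquely as $N^2+m$ with $N\ge1$ and $0\le m\le 2N$, and we refer to $G_n$ as the game \emph{at $(m,N)$}. Polynomial time in $n$ is polynomial time in $N$, and a negligible function of $n$ tends to $0$ as $N\to\infty$, uniformly in $m$.

\section{Games With a Common Type}\label{sec:one}

Fix an efficient universal probabilistic TM, and regard integers as its programs. Let $D_{m,N}$ be the distribution of the puzzle printed by program $m$ within $N$ steps; if the program does not halt with a puzzle by then, we use the zero circuit. For every samplable ensemble $(D_\ell)$ of puzzles, a program of length $O(\log\ell)$ samples $D_\ell$. So there is a polynomially bounded, polynomial-time computable $m(\ell)$ such that
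\begin{equation}\label{eq:univ}
D_{m(\ell),N}=D_\ell\quad\text{for all $N$ larger than some fixed polynomial in $\ell$.}
\end{equation}

The \emph{race game} $\Race$ at $(m,N)$ has two players. The type is a list of $L=N^2$ independent puzzles $C_1,\ldots,C_L$ drawn from $D_{m,N}$. Each player submits inputs $w_1,\ldots,w_L$ and scores $\sum_i C_i(w_i)$. The player with the higher score gets $1$ and the other gets $-1$; a tie gives both $0$.

\begin{theorem}\label{thm:one}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\cP^{\cNP}$ is easy on average.
\item[(b)] Every 2-player zero-sum common-type game has a polynomial $\epsilon$-NE for every $\epsilon>0$.
\item[(c)] Every common-type game has a polynomial $\epsilon$-CCE for every $\epsilon>0$.
\item[(d)] $\Race$ has a polynomial $\epsilon$-NE for some $\epsilon<1$.
\end{enumerate}
\end{theorem}

The bound $\epsilon<1$ is optimal, since any profile of $\Race$ in which both players use the same machine is a $1$-NE. The main step is the following lemma.

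\begin{lemma}\label{lem:race}
Suppose that $\cP^{\cNP}$ is not easy on average. For all PPT strategies $M_1,M_2$ in $\Race$ there is a PPT strategy $M'$ such that, at infinitely many pairs $(m,N)$, $M'$ beats each of $M_1$ and $M_2$ with probability at least $1-2/N$.
\end{lemma}

\begin{proof}
We first turn $M_1$ and $M_2$ into an algorithm $S_{m,N}$ for a single puzzle $C$. For each $j\in\{1,2\}$ and each position $i\le L$, it performs $N^3$ independent trials. A trial forms a type with $C$ in position $i$ and fresh samples of $D_{m,N}$ elsewhere, runs $M_j$ on it, and records the $i$th output. The algorithm returns a recorded input on which $C$ is largest.

Define a second algorithm $S^+_{m,N}$. If $C$ has at most $\log_2N$ inputs, it solves $C$ by exhaustive search. Otherwise it runs $S_{m,N^2}$ on $C$. Both algorithms take time polynomial in $N$. Let
\[
\Delta(m,N)=\Pr\big[\,C(S^+_{m,N}(C))>C(S_{m,N}(C))\,\big],
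\]
where $C\sim D_{m,N}$ and the two runs are independent. The strategy $M'$ runs both algorithms on each puzzle in the type, with fresh coins, and submits the better answer.

We claim that $M'$ beats $M_j$ with probability at least $1-2/N$ whenever $\Delta(m,N)\ge 1/N$. Let $w_1,\ldots,w_L$ be the action of $M_j$ in the actual game. Conditioned on $C_i$, the value $C_i(w_i)$ and the $N^3$ values that $S_{m,N}(C_i)$ records for $(j,i)$ are independent and identically distributed. So $C_i(w_i)$ exceeds all of the others with probability at most $1/(N^3+1)$. By the union bound, with probability at least $1-1/N$, the algorithm $S_{m,N}$ does at least as well as $M_j$ on every puzzle. The events that $S^+_{m,N}$ does strictly better than $S_{m,N}$ on $C_i$ are independent for different $i$. So at least one of them occurs, except with probability $(1-1/N)^{N^2}\le 1/N$. When both things happen, $M'$ has the strictly higher score. This proves the claim.

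It remains to show that $\Delta(m,N)\ge 1/N$ at infinitely many pairs. Suppose instead that $\Delta(m,N)<1/N$ for all large $N$ and all $m\le 2N$. Fix a samplable ensemble $(D_\ell)$ of puzzles and a polynomial $q$. For large $\ell$, let $m=m(\ell)$, and let $N_0\ge\max\{m,\ell,2q(\ell)\}$ be a polynomial in $\ell$ large enough that (\ref{eq:univ}) holds for all $N\ge N_0$. Put $N_{j+1}=N_j^2$.

Draw $C\sim D_\ell$. For each $j\geq 0$, let $X_j$ be the value achieved on $C$ by an independent run of $S_{m,N_j}$. Let $Y_j=\max_wC(w)$ if $C$ has at most $\log_2N_j$ inputs, and let $Y_j=X_{j+1}$ otherwise. Then
\[
\Pr[Y_j>X_j]=\Delta(m,N_j)<1/N_j.
\]
If $Y_j\le X_j$ for all $j$, then $X_0\ge X_1\ge\cdots\geq X_J\ge\max_wC(w)$, where $J$ is the first index at which exhaustive search applies to $C$. Hence $S_{m,N_0}$ fails to solve $C$ with probability at most
\[
\sum_{j\ge0}1/N_j\le 2/N_0\le 1/q(\ell).
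\]
It runs in time polynomial in $\ell$. Since every function in $\cFP^{\cNP}$ reduces to solving a puzzle, $\cP^{\cNP}$ is easy on average, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
To see that (d) implies (a), suppose that (a) fails, and let $(M_1,M_2)$ be any PPT profile. At each pair given by Lemma~\ref{lem:race}, one of the players has expected utility at most $0$, and would get at least $1-4/N$ by switching to $M'$. This is the same player at infinitely many pairs, so the profile is not an $\epsilon$-NE for any $\epsilon<1$.

Clearly (b) implies (d). In a 2-player zero-sum game, the two marginals of a polynomial $\epsilon$-CCE form a polynomial $2\epsilon$-NE, so (c) also implies (d).

Now assume (a). We use multiplicative weights with an $\cNP$ oracle, as Fortnow, Impagliazzo, Kabanets, and Umans \cite{FIKU} do for succinct zero-sum games. Fix a $k$-player common-type game and $\delta>0$. Let $p$ bound the length of actions in $G_n$, and let $\Gamma_t$ be the normal-form game that remains when the type is $t$. Call a list of action profiles \emph{good} for $t$ if no player can raise her average utility over the list by more than $\delta$ by always playing one fixed action.

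Simulate $T$ repetitions of $\Gamma_t$. In each, every player draws an action with probability proportional to the exponential of $\lambda$ times its total utility against the others' past actions. For suitable $\lambda$ and $T=O_{k,\delta}(p+1)$, which we take to be a power of $2$, the resulting list is good with probability at least $1-\delta$ \cite[Chapter 4]{CL}. Given integer weights computable in polynomial time, a PPT machine with an $\cNP$ oracle can sample from the corresponding distribution to within any inverse-polynomial statistical distance \cite{JVV}. Rounding our weights to polynomially many bits, we obtain a function $g\in\cFP^{\cNP}$ such that, for every $t$, the list $g(1^n,t,\rho)$ is good with probability at least $1-2\delta$ over a uniform string $\rho$.

The triple $(1^n,t,\rho)$ is samplable. So by (a), for large $n$, a PPT machine finds a good list with probability at least $1-3\delta$ over the type and its own coins. Playing a uniformly random entry of the list leaves any deviation a gain of at most $\delta+2\cdot 3\delta=7\delta$. This gives (c).

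In a 2-player zero-sum game, a player who uses her own coordinate of a random entry of a good list guarantees her minimax value in $\Gamma_t$ to within $2\delta$. Let each player compute a list separately and play in this way. Each then guarantees her expected minimax value to within $8\delta$, against any strategy. So no deviation gains more than $16\delta$, which gives (b).
\end{proof}

Two restrictions of $\Race$ are of interest. In $\Race^{\rm hit}$ only the first output bit of each puzzle is used, so the score is a count of hits, as in \cite{HPR}. In $\Race^{\rm det}$ the programs are deterministic. The type is then determined by $n$ and can be dropped, leaving a normal-form game. We say that \emph{$\cNP$ search is easy on average} if, for every samplable ensemble of circuits and polynomial $q$, some PPT machine fails to satisfy a satisfiable sample with probability at most $1/q(\ell)$ for all large $\ell$.

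\begin{corollary}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] $\Race^{\rm hit}$ has a polynomial $\epsilon$-NE if and only if $\cNP$ search is easy on average.
\item[(ii)] The normal-form game $\Race^{\rm det}$ has no polynomial $\epsilon$-NE unless $\mathbf{E}^{\cNP}\subseteq\mathbf{BPTIME}(2^{O(n)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:race} applies to both games. It shows that an $\epsilon$-NE yields a solver for samplable one-bit puzzles in the first case, and for deterministically generated puzzles in the second. Conversely, if $\cNP$ search is easy on average, a PPT player gets the maximum possible score in $\Race^{\rm hit}$ with probability $1-o(1)$, and two such players are in $\epsilon$-NE. For (ii), take a language in $\mathbf{E}^{\cNP}$. Its value at $x$ is an $\cFP^{\cNP}$ function of $1^\ell$, where $\ell$ has binary expansion $1x$. The solver computes it with small error in time $\ell^{O(1)}=2^{O(|x|)}$.
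\end{proof}

We noted in the introduction that bounding the players can create equilibria. In common-type games, this cannot happen anywhere without destroying all the equilibria of $\Race$.

\begin{corollary}
Suppose that some common-type game has a polynomial $\epsilon$-NE against which an unrestricted strategy gains more than $\epsilon+\gamma$ for infinitely many $n$, where $\gamma>0$ is a constant. Then $\Race$ has no polynomial $\epsilon'$-NE for any $\epsilon'<1$.
\end{corollary}

\begin{proof}
Otherwise $\cP^{\cNP}$ is easy on average. Given the type, a player can sample $n(p+n)$ action profiles of the others, where $p$ bounds the length of her actions, and maximize her average utility against the sample. This is an $\cFP^{\cNP}$ computation on a samplable input, so a PPT machine performs it with probability $1-o(1)$. By Hoeffding's inequality and a union bound over her actions, she comes within $o(1)$ of an unrestricted best response. This contradicts Definition~\ref{def:ne}.
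\end{proof}

\section{Games With Several Rounds}\label{sec:two}

The \emph{challenge game} $\Chal$ at $(m,N)$ has three moves.
\begin{enumerate}
\item Alice writes an $N$-bit description of a Boolean circuit $C$ in the variables $x_1,\ldots,x_m$.
\item Bob writes $w\in\{0,1\}^m$.
\item Alice writes $w'\in\{0,1\}^m$.
\end{enumerate}
Alice wins if $C(w)=0$ and $C(w')=1$. Otherwise Bob wins. The winner gets $1$ and the loser gets $-1$. Descriptions may be padded, and a malformed description denotes the zero circuit. An unbounded Bob always wins.

\begin{theorem}\label{thm:two}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\cNP\subseteq\cBPP$.
\item[(b)] Every polynomial public game has a polynomial $\epsilon$-NE for every $\epsilon>0$.
\item[(c)] $\Chal$ has a polynomial $0$-NE.
\item[(d)] $\Chal$ has a polynomial $\epsilon$-NE for some $\epsilon<1$.
\end{enumerate}
If both strategies and deviations are restricted to deterministic polynomial-time TMs, then (c) and (d) are each equivalent to $\cP=\cNP$.
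\end{theorem}

The main implication is from (d) to (a), and we prepare for it with two lemmas. Let $(A,B)$ be a polynomial $\epsilon$-NE of $\Chal$ with $\epsilon<1$, and put $\eta=(1-\epsilon)/4$. We write $A_{m,N}$ and $B_{m,N}$ for the strategies at $(m,N)$. Say that $(m,N)$ \emph{belongs to Alice} if she wins there with probability at least $1/2$ under $(A,B)$, and that it \emph{belongs to Bob} otherwise. A deviation raises a player's probability of winning by at most $\epsilon/2+o(1)$. Hence:
\begin{itemize}
\item[(A)] For every PPT $B'$ and all large $N$, if $(m,N)$ belongs to Alice, then $A$ beats $B'$ there with probability at least $\eta$.
\item[(B)] For every PPT $A'$ and all large $N$, if $(m,N)$ belongs to Bob, then $B$ beats $A'$ there with probability at least $\eta$.
\end{itemize}
We specify deviations only at the pairs where they are needed; elsewhere they play arbitrarily.

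\begin{lemma}\label{lem:bob}
For all large $N$, every pair $(m,N)$ belongs to Bob.
\end{lemma}

\begin{proof}
Let $s=\lceil(2/\eta)\ln(4/\eta)\rceil$ and $K=2s$. We show that, for large $N$,
\begin{equation}\label{eq:step}
\text{if $(m,N)$ belongs to Alice, then so does $(sm,N^K)$.}
\end{equation}
This suffices. Iterating (\ref{eq:step}), the pair $(s^jm,N^{K^j})$ belongs to Alice for every $j$. For large $j$ we have $s^jm\le \log_2 N^{K^j}$. But the PPT strategy for Bob that searches exhaustively whenever the number of variables is at most the logarithm of the second parameter always wins at such pairs. This contradicts (A).

To prove (\ref{eq:step}), suppose that $(m,N)$ belongs to Alice and $(sm,N^K)$ belongs to Bob. A \emph{run} of $A_{m,N}$ is the pair $(C,w')$ that it produces when Bob answers $0^m$. The run is \emph{valid} if $C(w')=1$. Applying (A) to the strategy that always answers $0^m$, we see that a run is valid with probability at least $\eta$. Let $Q$ be the distribution of $C$ in a valid run. With $N$ runs we can generate $s$ independent samples of $Q$, together with satisfying assignments, except with probability exponentially small in $N$.

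Consider the following deviation for Alice at $(sm,N^K)$. She generates such samples $C_1,\ldots,C_s$ and plays their conjunction on disjoint sets of variables, which fits in $N^K$ bits for large $N$. In her last move she plays the satisfying assignment that she holds. By (B), $B_{sm,N^K}$ satisfies the conjunction of $s$ independent samples of $Q$ with probability at least $\eta-o(1)\ge\eta/2$.

We now use Yao's amplification argument \cite{Yao}. Let $p_i(C)$ be the probability that $B_{sm,N^K}$ satisfies the conjunction given that $C_i=C$. Call $C$ \emph{bad} if $p_i(C)<\eta/(4s)$ for all $i$, and let $\beta$ be the $Q$-probability of the bad circuits. Splitting according to whether some $C_i$ is bad gives
\[
\eta/2\le(1-\beta)^s+s\cdot\frac{\eta}{4s}.
\]
Therefore $\beta\le\ln(4/\eta)/s\le\eta/2$.

Consider the following deviation $B'$ for Bob at $(m,N)$. Given $C$, he makes $N$ trials for each $i\le s$. In a trial he puts $C$ in position $i$, fills the other positions with fresh samples of $Q$, and runs $B_{sm,N^K}$ on the conjunction. If the $i$th block of the answer ever satisfies $C$, he plays it. Otherwise he plays $0^m$. This takes time polynomial in $N$, and it succeeds with probability $1-o(1)$ on every $C$ that is not bad.

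Fix Alice's coins. She beats $B'$ only if $B'$ fails, in which case he answers $0^m$, and the run determined by her coins must then be valid. So $A$ beats $B'$ with probability at most $\beta+o(1)<\eta$, contradicting (A).
\end{proof}

Thus (B) holds at all pairs with $N$ large. We next show that $B$ can be used to satisfy random circuits, even when nobody knows a satisfying assignment in advance.

\begin{lemma}\label{lem:search}
Let $(\Phi_\ell)$ be a samplable ensemble of circuits, where $\Phi_\ell$ has $2\ell$ inputs. There are a PPT algorithm and a constant $c$ such that, for all large $\ell$, if $\Phi_\ell$ is satisfiable with probability at least $1/2$, then the algorithm satisfies it with probability at least $\ell^{-c}$.
\end{lemma}

\begin{proof}
Let $m=2\ell$, and let $N_0\ge m$ be a polynomial in $\ell$ that bounds the length of $\Phi_\ell$. Put $N_{j+1}=N_j^2$ and $J=\lceil\log_2m\rceil$, so that $N_J\ge 2^m$. For $0\le j\le J$, let \emph{method $j$} be $B_{m,N_j}$, and let method $J+1$ be exhaustive search. For every $j\le J$, method $j+1$ runs in time polynomial in $N_j$. Let $q_j$ be the probability that method $j$ satisfies $\Phi_\ell$, over the circuit and the method's coins. By assumption, $q_{J+1}\ge1/2$. Since $J=O(\log \ell)$, there is a constant $c$ with
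\[
\tfrac12(\eta/2)^{J+1}\ge\ell^{-c}\qquad\text{for all }\ell\ge2.
\]

We show by downward induction on $j\le J$ that $q_j\ge(\eta/2)\,q_{j+1}$. The lemma follows by using method $0$.

Define one PPT deviation for Alice as follows. At $(m,N_j)$ she recovers $\ell$ and $j$, and makes $N_j\ell^c$ independent attempts. In each, she samples $\Phi_\ell$ and applies method $j+1$. She plays the first circuit that is satisfied, and then the assignment that was found. By the induction hypothesis $q_{j+1}\ge\ell^{-c}$, so some attempt succeeds except with probability $e^{-N_j}$. Given that one does, she plays each circuit $\phi$ with probability at most $\Pr[\Phi_\ell=\phi]/q_{j+1}$, and Bob wins only if he satisfies it. By (B),
\[
\eta\le e^{-N_j}+q_j/q_{j+1}.
\]
For large $\ell$ this gives $q_j\ge(\eta/2)\,q_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We first show that (d) implies (a). For a circuit $C$ that is legal at $(\ell,\ell)$, let $b(C)$ be the probability that $B_{\ell,\ell}$ satisfies $C$. It suffices to show that, for all large $\ell$, every satisfiable $C$ has $b(C)>\eta/4$. Running $B$ a constant number of times then decides circuit satisfiability with one-sided error.

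Suppose that, for infinitely many $\ell$, some satisfiable $C$ has $b(C)\le\eta/4$. As in \cite{GST}, we express the search for such a circuit as a satisfiability problem. Draw $O(\ell/\eta^2)$ independent random tapes for $B_{\ell,\ell}$, and let $\hat b(C)$ be the fraction of them on which it satisfies $C$. Call the tapes \emph{accurate} if $|\hat b(C)-b(C)|\le\eta/8$ for all $2^\ell$ descriptions $C$. By Hoeffding's inequality, they are accurate with probability at least $1-2^{-\ell}$. Let $\Phi_\ell$ be the circuit, with these tapes built in, that accepts $(C,w)\in\{0,1\}^{2\ell}$ exactly when
\[
C(w)=1\quad\text{and}\quad \hat b(C)\le 3\eta/8.
\]
This ensemble is samplable. If the tapes are accurate, every accepted pair has $b(C)\le\eta/2$, and $\Phi_\ell$ is satisfiable for the infinitely many $\ell$ under consideration.

Let Alice deviate at $(\ell,\ell)$ by sampling $\Phi_\ell$ and running the algorithm of Lemma~\ref{lem:search}, $\ell^{c+1}$ times. She takes the first accepted pair $(C,w)$, plays $C$, and later plays $w$. For these $\ell$, with probability $1-o(1)$ she finds a pair and all the tapes she drew are accurate. So $B$ beats her with probability at most $\eta/2+o(1)$. This contradicts (B) and Lemma~\ref{lem:bob}, and proves (a).

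If (a) holds, then by self-reducibility a PPT Bob satisfies every satisfiable circuit with probability at least $1-2^{-n}$. This strategy, with any strategy for Alice, gives (c). Each of (b) and (c) implies (d).

To prove that (a) implies (b), we use backward induction and three known facts.
\begin{itemize}
\item For fixed $k$ and $\delta$, a $k$-player game with utilities in $[-1,1]$ and at most $2^p$ actions per player has a $\delta$-NE in which each player mixes uniformly over a list of $\kappa$ actions, where $\kappa=O_{k,\delta}(p+1)$ can be taken to be a power of $2$ \cite{LMM}.
\item If a nonnegative integer function $F(x,\omega)$ is computable in polynomial time with an oracle $O$, and $\omega$ ranges over strings of polynomial length, then $\sum_\omega F(x,\omega)$ can be approximated to within any fixed factor larger than $1$ in \emph{deterministic} polynomial time with a $\Sigma_2^O$ oracle \cite{Stockmeyer}.
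\item $\cNP\subseteq\cBPP$ implies $\cPH\subseteq\cBPP$ \cite{Zachos}.
\end{itemize}
Fix a $k$-player, $r$-round game and let $\delta=\epsilon/(4r)$. We define a vector $U(h)\in[-1,1]^k$ for every history $h$, and a mixed profile $\sigma(h)$ for every history at which the players move. At a final history, $U(h)$ is the vector of utilities. If the players move at $h$, consider the normal-form game in which an action profile $a$ yields $U(ha)$. Let $\sigma(h)$ be the lexicographically first $\delta$-NE of this game of the form in the first fact, and let $U(h)$ be its vector of expected utilities, an average of $\kappa^k$ terms. If chance moves at $h$, let $U(h)$ approximate the expectation of $U$ after that move to within $\delta$ in each coordinate, using the second fact after shifting and scaling.

Each step raises the oracle needed by a constant number of levels of $\cPH$. Since $r$ is fixed, $\sigma$ is computable in deterministic polynomial time with an oracle in $\cPH$. By induction, at the start of a round with $\rho$ rounds left, following $\sigma$ gives player $i$ at least $U_i(h)-\rho\delta$, while any strategy against $\sigma_{-i}$ gives her at most $U_i(h)+2\rho\delta$. So no deviation gains more than $3r\delta<\epsilon$. By the third fact, each player can compute $\sigma(h)$ in PPT, on every history, with error probability at most $2^{-n}$. As $\sigma$ is a fixed function, the players need no shared randomness to agree on it. These errors change utilities negligibly, which proves (b).

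Finally, consider deterministic machines. The deviations in the proof that (d) implies (a) use coins only to supply random tapes to $A$ and $B$. If $A$ and $B$ are deterministic, so are the deviations, and $b(C)\in\{0,1\}$. The proof then shows that $B_{\ell,\ell}$ satisfies every satisfiable circuit for large $\ell$, so $\cP=\cNP$. Conversely, if $\cP=\cNP$, a deterministic polynomial-time Bob always wins.
\end{proof}

Two rounds are already enough for this threshold. If the last two moves of $\Chal$ are made simultaneously, the proof is unchanged, because each of our deviations for Alice chooses $w'$ together with $C$. At the other extreme, allowing polynomially many moves changes the threshold.

\begin{corollary}
Restrict strategies and deviations to deterministic polynomial-time TMs. Consider 2-player win-lose games of perfect information without chance, with polynomially many moves of polynomial length and rules computable in polynomial time. All such games have a $0$-NE if and only if $\cP=\cPSPACE$.
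\end{corollary}

\begin{proof}
Backward induction can be carried out in polynomial space, which gives one direction. For the other, $\Chal$ is such a game, so $\cP=\cNP$ by Theorem~\ref{thm:two}. Let Alice write a quantified Boolean formula of length $n$, let Bob choose whether to control the existential or the universal variables, and let them play out the formula. Bob has a winning strategy. A play that is consistent with a given deterministic machine and defeats it is an $\cNP$ witness, so the opponent can find and follow such a play whenever one exists. Hence, in an equilibrium and for large $n$, the winner's machine defeats every strategy. The winner must then be Bob, and his choice of side decides the formula.
\end{proof}

\section{Conclusion}

In games with public information, an arms race requires no cryptography. For one-shot zero-sum games it occurs exactly when $\cP^{\cNP}$ is hard on average. With a fixed number of rounds greater than one, it occurs exactly when $\cNP\not\subseteq\cBPP$. In each case, polynomial-time players can be guaranteed approximate equilibria throughout the class only if they can already compute approximate equilibria that withstand unbounded opponents.

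Our proofs relativize when circuits are given oracle gates. Hirahara and Nanashima \cite{HN} constructed an oracle relative to which all of $\cPH$ is easy on average while $\cNP\not\subseteq\cBPP$. Relative to it, every one-shot zero-sum game with a common type has polynomial $\epsilon$-NE for all $\epsilon>0$, and the challenge game has none for $\epsilon<1$. So no relativizing argument can merge the two thresholds.

Several questions are not settled here. We have not located the threshold for Nash equilibrium in general-sum one-shot games; it lies between those of our two theorems. Our general existence results need $\epsilon>0$. We also do not know the weakest assumption under which the race persists for all large $n$. Finally, it is open whether $\cP^{\cNP}$ is easy on average whenever $\cNP$ search is, a question about average-case optimization that goes back to Schuler and Watanabe \cite{SW}. By the results of Section~\ref{sec:one}, this is the same as asking whether an approximate equilibrium for the race that counts hits guarantees approximate equilibria in all zero-sum games with a common type.

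\end{document}
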